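\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The price of few support points: sharp limits for the de la Garza phenomenon in multi-factor experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In polynomial regression with one factor and $k$ parameters, every information matrix is attained by a design with $k$ support points. We determine how much of this de la Garza phenomenon survives with many factors if a loss is tolerated. For polynomial regression of high degree on the cube, the ball and the simplex, bounds that hold for every linear model turn out to be sharp.

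Reproducing all information matrices within factors $1\pm\eps$ requires asymptotically $4k/\eps^2$ points. Among designs whose information matrix is at most a constant multiple of that of the arcsine design, the best $D$-efficiency with $\rho k$ points tends to $e^{-1}(\rho/(\rho-1))^{\rho-1}$. For saturated designs this is $1/e$, the smallest value possible in any model. For complex-valued factors the same limit holds without any restriction on the designs.
\end{abstract}

\section{Introduction}

An experiment for estimating $k$ parameters needs at least $k$ different experimental conditions, and one would like to use not many more. For polynomial regression in one factor this economy is free: de la Garza (1954) proved that the information matrix of any design is reproduced by a design with $k$ points. The complete class results of Yang (2010), Dette and Melas (2011), Yang and Stufken (2012) and Dette and Schorning (2013) carry the phenomenon over to many nonlinear one-factor models.

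These results rest on Chebyshev systems, which have no counterpart in several variables. Dette, Liu and Yue (2022) asked what remains for a multivariate predictor, and approached the question through the geometry of the induced design space and through conditional models. Exact reproduction of moments can need far more than $k$ points (di Dio and Kummer, 2021), and few saturated $D$-optimal designs are known (see Bos, 2022). Exact counts, however, do not show that anything of statistical importance is lost. A design with few points might still be almost as good as the best one.

Two guarantees make no use of the model. By Batson, Spielman and Srivastava (2012), $4k/\eps^2$ points reproduce any information matrix within factors $1\pm\eps$. By Wynn (1972), there is always a saturated design with $D$-efficiency at least $1/e$. Lower bounds of order $k/\eps^2$ are known for graphs (Srivastava and Trevisan, 2018) and for specially constructed function spaces (Bartel, 2026). Polynomials have much more structure, and their design points can be placed anywhere in a continuum. For them the closest work is Huang (2026). That paper bounds the number of points by packing densities as $\eps\to0$, and shows on the ball that a fixed condition number forces some positive excess over $k$. To our knowledge, neither the size of this excess nor the efficiency of the best saturated design has been determined.

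In the present paper we show that with many factors both general guarantees are sharp for the standard polynomial models, including their constants. The advantage of one-factor polynomial regression thus disappears completely.

The reason is as follows. On a small scale the model is a Fourier regression with frequencies in a convex body, and translating this body does not change the information. In high dimension a minute translation expels one given frequency and retains nearly all others. Frequencies inside the body are therefore as heavily aliased as those outside, whatever the design. The argument was suggested by the invariance methods of Ruzmaikina and Aizenman (2005) and the interpolation method of Guerra (2003). The conclusion is in the spirit of the decorrelation principle of Torquato and Stillinger (2006), which Cohn and de Courcy-Ireland (2018) confirmed for Gaussian pair energies.

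Section 2 treats the reproduction of information matrices and Section 3 the $D$-criterion. Section 4 gives applications, and Section 5 contains the proofs.

\section{Approximately equivalent designs}

Let $\X$ be the cube $[-1,1]^q$, the unit ball of $\R^q$, or the simplex $\{x:x_i\ge0,\ \sum x_i\le1\}$. We consider independent observations with
\begin{equation}\label{model}
\E[Y(x)]=f^\top(x)\theta,\qquad \operatorname{Var}(Y(x))=\sigma^2/\lambda(x),\qquad x\in\X .
\end{equation}
The components of $f$ form a basis of the polynomials of total degree at most $d$, so there are $k=\binom{d+q}{q}$ parameters. The efficiency function $\lambda$ is continuous and positive. It may depend on $q$ but not on $d$. A design is a probability measure $\xi$ on $\X$, with information matrix $M(\xi)=\int\lambda ff^\top d\xi$. Inequalities between matrices refer to the Loewner ordering.

The {\it arcsine design} $\xi_0$ on the three regions has density proportional to
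\[
\prod_i(1-x_i^2)^{-1/2},\qquad (1-|x|^2)^{-1/2},\qquad \Big(x_1\cdots x_q\big(1-\sum_i x_i\big)\Big)^{-1/2},
\]
respectively. By Carath\'eodory's theorem its information matrix, like any other, is attained by a finitely supported design.

For $0<\eps<1$ we call $\eta$ {\it $\eps$-equivalent} to $\xi$ if, for some $c>0$,
\[
(1-\eps)M(\xi)\le cM(\eta)\le(1+\eps)M(\xi).
\]
Let $n_\eps(q,d)$ be the smallest $n$ such that every design has an $\eps$-equivalent design with at most $n$ support points. De la Garza's theorem gives $n_\eps(1,d)=k$.

\begin{theorem}\label{thmA}
For each of the three regions and all $q$ and $d$ we have $n_\eps(q,d)\le\lceil 4k/\eps^2\rceil$. Moreover,
\[
\liminf_{q\to\infty}\ \liminf_{d\to\infty}\ \frac{n_\eps(q,d)}{k}\ \ge\ \frac{4}{\eps^2}\cdot\frac{(1-\eps)^3}{1+\eps}.
\]
This many points are already needed for the design proportional to $\xi_0/\lambda$.
\end{theorem}

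The upper bound is that of Batson, Spielman and Srivastava (2012). The lower bound is new, and shows that their constant $4$ cannot be improved for polynomial regression.

\begin{example}{\rm
With a tolerance of $10\%$, the limiting number of points per parameter lies between $265$ and $400$. With a tolerance of $1\%$ it lies between $38\,400$ and $40\,000$. For one factor it is $1$ in both cases.}
\end{example}

\section{$D$-efficiency}

Let $\xi^*$ be $D$-optimal and put $\eff(\eta)=(\det M(\eta)/\det M(\xi^*))^{1/k}$. Averaging the determinant over $n\ge k$ points drawn from $\xi^*$ shows that, in any linear model, some $n$-point design satisfies
\begin{equation}\label{wynn}
\eff(\eta)\ge\Big(\frac{n!}{(n-k)!\,n^k}\Big)^{1/k}
\end{equation}
(Wynn, 1972). If $k\to\infty$ and $n/k\to\rho\ge1$, the right-hand side tends to
\[
\psi(\rho)=\frac1e\Big(\frac{\rho}{\rho-1}\Big)^{\rho-1},\qquad \psi(1)=\frac1e .
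\]
This is the geometric mean of the Marchenko--Pastur law, that is, the efficiency of a Gaussian random design matrix.

We call $\eta$ {\it $b$-stable} if $M(\eta)\le bM(\xi_0)$. Under such a design no linear function of $\theta$ is estimated more than $b$ times as precisely as under $\xi_0$, which is itself asymptotically $D$-optimal (Section 5.4). Let $\Eff_b(\rho,q,d)$ be the supremum of $\eff(\eta)$ over all $b$-stable designs with at most $\lceil\rho k\rceil$ support points.

\begin{theorem}\label{thmB}
Let $\rho\ge1$ and $b\ge36$. Assume $\lambda_0\le\lambda\le1$, where $\lambda_0>0$ does not depend on $q$. Then for each of the three regions
\[
\limsup_{q\to\infty}\ \limsup_{d\to\infty}\ \Eff_b(\rho,q,d)\le\psi(\rho),
\]
while for every $q$
\[
\liminf_{d\to\infty}\ \Eff_b(\rho,q,d)\ge\frac{\psi(\rho)}{1+18/b}.
\]
\end{theorem}

Thus $\psi(\rho)$ is the exact limit as $d$, $q$ and finally $b$ tend to infinity. Designs could beat it only by making some eigenvalue of $M(\xi_0)^{-1}M(\eta)$ unbounded. We have not been able to exclude this for model \eqref{model}, but we can for its complex analogue. There $z$ ranges over the polydisc $\{z\in\mathbb C^q:|z_i|\le1\}$, the vector $f$ consists of the $k$ monomials of degree at most $d$, and $M(\xi)=\int ff^*d\xi$. For $q=1$ the $k$-th roots of unity give a saturated $D$-optimal design.

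\begin{theorem}\label{thmC}
In the complex model let $q\to\infty$, $d/q\to\infty$ and $n/k\to\rho$, with $n\ge k$. Then the largest $D$-efficiency among all designs with at most $n$ support points converges to $\psi(\rho)$.
\end{theorem}

\section{Some applications}

\subsection{Generalized linear models}

Consider logistic regression with a polynomial predictor of degree $d$. Suppose that at the nominal parameter the predictor is a fixed polynomial $\pi$ with $|\pi|\le2$. The Fisher information is proportional to $M(\xi)$ with $\lambda=\cosh^{-2}(\pi/2)\in[0.4,1]$, so Theorems \ref{thmA} and \ref{thmB} apply. The limiting local $D$-efficiencies of the best stable designs are:
\[
\begin{array}{l|ccccc}
\text{points per parameter}&1&2&3&5&10\\ \hline
\text{efficiency}&0.368&0.736&0.828&0.898&0.950
\end{array}
\]
The same values hold for probit and Poisson regression with a bounded predictor.

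\subsection{Least squares on the sphere}

The proofs also cover spherical polynomials of degree at most $d$ on $S^q$ with the uniform distribution $\xi_0$; take the group $\mathcal G$ of Section 5.1 to be trivial. Consider Marcinkiewicz--Zygmund inequalities with positive weights,
\[
(1-\eps)\int p^2d\xi_0\le\sum_{j=1}^nw_jp(x_j)^2\le(1+\eps)\int p^2d\xi_0 .
\]
As $d\to\infty$ and then $q\to\infty$, the smallest possible $n$ is $(4+O(\eps))\eps^{-2}$ times the dimension of the space.

\subsection{Fekete points}

For $n=k$, Theorem \ref{thmC} determines the largest Vandermonde determinant on the polydisc. As $q\to\infty$ and $d/q\to\infty$,
\[
\max_{z_1,\dots,z_k}\big|\det\big(f(z_1),\dots,f(z_k)\big)\big|^2=k!\,e^{o(k)} .
\]
For one factor the maximum is $k^k$. In every dimension, $k!$ is the mean value for random points on the torus.

\section{Appendix: proofs}

\subsection{Preliminaries}

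Take $f$ orthonormal with respect to $\xi_0$. Put $K(x,x')=f^\top(x)f(x')$ and $J(\mu)=\int ff^\top d\mu$. We write $PW(S)$ for the functions in $L^2(\R^q)$ with Fourier transform supported in $S$.

\medskip\noindent{\it The kernel.} Each region is a quotient $\mathcal Y/\mathcal G$ by a group of sign changes. For the cube, $\mathcal Y$ is the torus and $x_i=\cos y_i$. For the ball and the simplex, $\mathcal Y=S^q$, and $x_i=y_i$ or $x_i=y_i^2$, respectively. The design $\xi_0$ is the image of the uniform distribution.

Our polynomials are the $\mathcal G$-invariant elements of a space of dimension $(1+o(1))|\mathcal G|k$. This space consists of the trigonometric polynomials with frequencies $\sum|a_i|\le d$, or of the spherical polynomials of degree at most $d$ or $2d$, respectively. Its reproducing kernel $\mathcal K$ has constant diagonal, and $K(x,x')=|\mathcal G|^{-1}\sum_g\mathcal K(y,gy')$.

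Rescale the metric of $\mathcal Y$ so that $\X$ has volume $k$. Let $\Omega$ be the $\ell_p$-ball of volume one, with $p=1$ for the cube and $p=2$ otherwise, and let $\kappa(y)=\int_\Omega e^{2\pi i\omega\cdot y}d\omega$. Fix $q$ and let $d\to\infty$. Then $\mathcal K/(|\mathcal G|k)\to\kappa$ locally uniformly in normal coordinates. On the torus this is a Riemann sum, and on the sphere it is the Mehler--Heine formula (Szeg\H o, 1975, Theorem 8.1.1). The integral of the square tends to $1=\int\kappa^2$, so no mass escapes to infinity. This gives the first two of the following facts (compare Kro\'o and Lubinsky, 2013, and Huang, 2026).
\begin{itemize}
\item[(K1)] $K(x,x)\le C_qk$. Moreover $K(x,x')/k-\kappa(y-y')\to0$ uniformly, if $x,x'$ have bounded normal coordinates $y,y'$ at a base point in a fixed compact subset of the interior of $\X$.
\item[(K2)] The quantity $k^{-1}\int_{\dist(x,x')>R}K(x,x')^2\xi_0(dx')$ tends to zero uniformly in $x$, as $d\to\infty$ and then $R\to\infty$. By the reproducing property, so does $\sup_{\dist(x,x')>R}|K(x,x')|/k$.
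\item[(K3)] Given $L$, $R$ and $\gamma$, for large $d$ there are disjoint {\it cells} in a fixed compact subset of the interior with two properties. Up to distortion $1+o(1)$, each is a cube of side $L$ in normal coordinates. The $R$-neighbourhood of the uncovered set has $\xi_0$-measure at most $\gamma$.
\end{itemize}
For (K3), cover most of $\X$ by small disjoint geodesic balls and cut these into cubes.

\medskip\noindent{\it The frequency body.} Let $\|\cdot\|$ be the norm with unit ball $\Omega$, and call $u(\omega)=q(\|\omega\|-1)$ the {\it level} of $\omega$. Writing $\omega=(1+u/q)\sigma$ with $\sigma\in\partial\Omega$, we have $d\omega=(1+u/q)^{q-1}du\,\nu(d\sigma)$ for a probability measure $\nu$.

If $\Omega=c_q\{\sum|\omega_i|^p\le q\}$, let $t_T$ be a centred normal vector with covariance $c_q^2Tq^{-1}I$. Define the probability density $\vartheta_T(\omega)=\Prob(\omega-t_T\in\Omega)$.

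\begin{lemma}\label{geom}
Let $0<\gamma<1/4$ and $A\ge1$. There are a number $V$ and a random variable $U$ with values in $[A,V]$ such that the following holds for all large $q$. There exist a mixture $\vartheta$ of the densities $\vartheta_T$, $A\le T\le V$, and sets $\Gamma\subset\partial\Omega$ and $\Sigma\subset\Omega$ with $\nu(\Gamma)\ge1-\gamma$ and $|\Sigma|\ge1-\gamma$, with these properties.
\begin{itemize}
\item[(a)] If $\sigma\sim\nu$ is independent of $U$, the law of $(1+U/q)\sigma$ is within total variation distance $\gamma$ of $\vartheta$.
\item[(b)] Let $\sigma\in\Gamma$ and $\omega\notin\Omega$. If $\omega+s\sigma/q\in\Sigma$ for some $s\in[0,4V]$, then $\omega+4V\sigma/q\in\Omega$. Moreover, $\Prob(\omega+v\sigma/q\in\Sigma)\le\gamma$ for every random variable $v$ with $U\le v\le4U$.
\item[(c)] For $\sigma\in\Gamma$, $0\le s\le2V$ and $T>0$, the laws of $t_T$ and $t_T+s\sigma/q$ are within total variation distance $2V/\sqrt T$.
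\end{itemize}
\end{lemma}

\begin{proof}
By scaling we may take $c_q=1$. Fix $u$ and $T$, and let $\omega=(1+u/q)\sigma$ with $\sigma\sim\nu$ and $t=t_T$. For $p=2$ we have $u(\omega-t)=u-\sigma\cdot t+T/2+o_P(1)$. For $p=1$, with $s_i=\operatorname{sign}\omega_i$,
\[
u(\omega-t)=u-\sum_is_it_i+2\sum_i(s_it_i-|\omega_i|)_+ .
\]
Up to a common factor $1+o_P(1)$, the $|\omega_i|$ are independent standard exponential variables. Hence the last term tends to $T/2$ in probability.

In both cases the density of $\vartheta_T$ with respect to $du\,d\nu$ therefore converges in measure to $e^u\Phi(-(u+T/2)/\sqrt T)$, where $\Phi$ is the normal distribution function. This is the density of $U_T$, the difference of an $N(T/2,T)$ variable and an independent standard exponential variable. By Scheff\'e's lemma the convergence holds in total variation.

Put $u_0=\gamma/4$, $u_1=\log(4/\gamma)$ and $C=2u_1/u_0$. Choose $T_1\ge4A$ so large that $\Prob(T/4\le U_T\le T)\ge1-\gamma/2$ for all $T\ge T_1$. Let $T_{j+1}=17CT_j$ for $j<N=\lceil1/\gamma\rceil$, and $V=T_N$. Let $\vartheta$ be the uniform mixture of the $\vartheta_{T_j}$, and let $U$ be the uniform mixture of the $U_{T_j}$, each conditioned on $[T_j/4,T_j]$. Then (a) holds, and
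\begin{equation}\label{anti}
\Prob(s_0/4\le U\le Cs_0)\le\gamma\qquad\text{for all }s_0>0 .
\end{equation}

For $p=2$ let $\Gamma=\partial\Omega$. For $p=1$ let $\Gamma$ consist of those $\sigma$ with $\sum\sigma_i^2\le3q$ and $\max|\sigma_i|\le2\log q$, and with at most $2\sqrt q$ coordinates of modulus below $q^{-1/2}$. Then $\nu(\Gamma)\to1$, and (c) follows from $\sum\sigma_i^2\le3q$. Let $\Sigma$ be the set of points with direction in $\Gamma$ and level in $[-u_1,-u_0]$. Its volume tends to $e^{-u_0}-e^{-u_1}>1-\gamma$.

Suppose that $\omega\notin\Omega$, $\sigma\in\Gamma$, and the segment $\omega+s\sigma/q$, $0\le s\le4V$, meets $\Sigma$. Along it the level is uniformly within $o(1)$ of an affine function $h_0-h_1s$. For $p=2$ this holds because the second derivative is $O(1/q)$. For $p=1$ at most $2\sqrt q$ coordinates can change sign, and each moves by $O(q^{-1}\log q)$.

For large $q$ the error is below $u_0/4$. Hence $h_0>-u_0/4$, and every $s$ at which the segment lies in $\Sigma$ satisfies
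\[
h_0+3u_0/4\le h_1s\le h_0+u_1+u_0/4 .
\]
So $h_1>0$, the level at $s=4V$ is negative, and all these $s$ lie in one interval $[s_0,Cs_0]$. Together with \eqref{anti} this proves (b).
\end{proof}

Put $c(\alpha)=\alpha-1-\log\alpha$, so that $\log(1+x)\le\alpha x+c(\alpha)$. The next lemma uses the concentration operators of Landau (1967).

\begin{lemma}\label{rank}
Let $\mathcal H\subset L^2(\mu)$ have reproducing kernel $\mathcal L$, and let $G=(\sqrt{w_iw_j}\mathcal L(x_i,x_j))$ with $w_j>0$. For every set $D$, every matrix $B\ge I$ and all $0<\alpha\le1$, $0<\beta<1$,
\[
\log\frac{\det(B+G)}{\det B}\le\alpha\tr B^{-1}G+\frac{c(\alpha)}{1-\beta}\int_D\mathcal L(x,x)\,d\mu+\frac1\beta\sum_jw_j\int_{D^c}|\mathcal L(x_j,\cdot)|^2d\mu .
\]
\end{lemma}

\begin{proof}
Let $P$ be the compression to $\mathcal H$ of multiplication by $1_D$, and let $\Pi$ be its spectral projection for $[1-\beta,1]$. Then $\operatorname{rank}\Pi\le\tr P/(1-\beta)$ and $I-\Pi\le(I-P)/\beta$. Write $G=G'+G''$ as the sum of the Gram matrices of the components of the vectors $\sqrt{w_j}\mathcal L(x_j,\cdot)$ under $\Pi$ and $I-\Pi$. Adding $G'$ increases the log-determinant by at most $\alpha\tr B^{-1}G'+c(\alpha)\operatorname{rank}\Pi$. Adding $G''$ increases it by at most $\tr G''$.
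\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

Let $\rho>1$ and $v_i\in\R^k$. By Theorem 3.1 of Batson, Spielman and Srivastava (2012) there are weights $s_i\ge0$, at most $\lceil\rho k\rceil$ of them nonzero, with
\[
\sum v_iv_i^\top\le\sum s_iv_iv_i^\top\le\Big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big)^2\sum v_iv_i^\top .
\]
The choice $\rho=4/\eps^2$ gives the upper bound.

For the lower bound put $a=1-\eps$ and $b=1+\eps$, and fix $0<\delta<a$. Suppose that for infinitely many $d$ some measure $\mu_d$ with at most $\rho k$ atoms satisfies $aI\le J(\mu_d)\le bI$. We show that for $q\ge q_0(\eps,\delta)$
\begin{equation}\label{goal}
b-a+3\delta\ge4b^{-1/2}(a-\delta)^{3/2}(\rho+\delta)^{-1/2}.
\end{equation}
Letting $\delta\to0$ then proves the theorem.

\medskip\noindent{\it Step 1: reduction to a torus.} We construct a number $L$ and a measure $\mu$ on $\R^q/L\mathbb Z^q$ with the following properties. Put $\Lambda=L^{-1}\mathbb Z^q$ and $e_j(y)=e^{2\pi ij\cdot y}$. If the sequence $(c_j)_{j\in\Lambda}$ is supported in a translate of $\Omega$, then
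\begin{equation}\label{frame}
a\sum|c_j|^2\le\int\Big|\sum c_je_j\Big|^2d\mu\le b\sum|c_j|^2 .
\end{equation}
Moreover, at most $(\rho+\delta)L^q$ atoms of $\mu$ carry mass at least $a-\delta$ in total.

Fix a small $\beta>0$ and a large $L$. By (K3) some cell contains at most $(\rho+\delta/2)L^q$ atoms of $\mu_d$. In normal coordinates at its centre let $\tilde\mu$ be a vague limit point of $k\mu_d$, and let $Q$ be the limiting open cube.

Let $g$ be a linear combination of translates of $\kappa((1-\beta)\,\cdot)$. By (K1), $g$ is the local limit of polynomials $p_d$ of degree at most $(1-\beta)d$ with $k\int|p_d|^2d\xi_0\to\int|g|^2dy$. Fatou's lemma gives $\int|g|^2d\tilde\mu\le b\int|g|^2dy$. In particular, the $\tilde\mu$-measure of a unit cube is bounded in terms of $q$ and $b$.

Now multiply $p_d$ by the kernel of degree $\lfloor\beta'd\rfloor$, $\beta'\le\beta$, centred at the base point and normalized to equal $1$ there. By (K2) the contribution of distant atoms to the integral of the squared product is small. Hence
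\[
\int|g|^2d\tilde\mu\ge\int|g\,\kappa(\beta'\cdot)|^2d\tilde\mu\ge a\int|g\,\kappa(\beta'\cdot)|^2dy .
\]
Let $\beta'\to0$. By density, both bounds hold for all $g\in PW((1-\beta)\Omega)$, and by modulation they hold for all translates of this body.

Take a Schwartz function $\chi\in PW(\beta\Omega)$ with $\int|\chi|^2=1$. Let $g$ be $L$-periodic with frequencies in a translate of $(1-2\beta)\Omega$. Apply the two bounds to $\chi(\cdot-y)g$ and integrate over $y\in Q$. This gives \eqref{frame}, with $(1-2\beta)\Omega$ in place of $\Omega$, for the image $\mu$ of $L^{-q}(1_Q*|\chi|^2)\tilde\mu$ on the torus. The mass coming from outside $Q$ is $O(1/L)$, with a constant depending only on $q,\beta,b$. A dilation by $1-2\beta$ completes the construction.

\medskip\noindent{\it Step 2: notation and choice of scales.} Let $H=L^2(\mu)$ and $m=\|e_0\|^2\in[a,b]$. For $\omega\in\R^q$ put $S_\omega=\Lambda\cap(\Omega-\omega)$, and define $\A_\omega:\ell^2(S_\omega)\to H$ by $\A_\omega c=\sum c_je_j$. By \eqref{frame},
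\[
G_\omega=\A_\omega\A_\omega^*\le b,\qquad a\le\A_\omega^*\A_\omega\le b .
\]

We consider {\it fields} $B=(B_\omega)$ of operators on $H$ with $B_{\omega+j}=\bar e_jB_\omega e_j$ for $j\in\Lambda$, where $e_j$ acts by multiplication. Put $\tau(B)=\int_{\R^q/\Lambda}\tr B_\omega\,d\omega$ and $\|B\|_2^2=\tau(B^*B)$. For an integrable function $g$ define the field $E(g)_\omega=\sum_jg(\omega+j)e_je_j^*$. Then $G=E(1_\Omega)$ and
\begin{equation}\label{unfold}
\int g(\omega)\langle B_\omega e_0,e_0\rangle\,d\omega=\tau(BE(g)).
\end{equation}
The operators $(P_TB)_\omega=\E B_{\omega-t_T}$ form a semigroup of self-adjoint contractions for $\|\cdot\|_2$, and $P_TG=E(\vartheta_T)$. By the spectral theorem, for $T\le T'$,
\[
\|P_TG-P_{T'}G\|_2^2\le\|P_TG\|_2^2-\|P_{T'}G\|_2^2 .
\]

Below, $\gamma$ is small and $N$ is large, both depending only on $\eps$ and $\delta$. Constants in $O(\cdot)$ depend only on $\eps$ and $\delta$. The sign $\approx$ means that the difference can be made arbitrarily small by the choice of $\gamma$ and $N$.

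Put $A_1=\log(1/\gamma)$. Let $V_i$ be given by Lemma \ref{geom} with $A=A_i$, and let $A_{i+1}=(V_i/\gamma)^2$, for $i\le N$. Take $q$ large enough for all $N$ applications of the lemma. Since $\|G\|_2\le b$, for some $i$ we have $\|P_{A_i}G\|_2^2-\|P_{A_{i+1}}G\|_2^2\le b^2/N$. Fix $U,V,\vartheta,\Gamma,\Sigma$ for this $i$ and put $\bar G=P_{A_{i+1}}G$. Then
\begin{equation}\label{erg}
\|E(\vartheta)-\bar G\|_2\le b/\sqrt N .
\end{equation}

Let $\omega=(1+u/q)\sigma$ be uniformly distributed on $\Omega$ and independent of $U$. Put
\[
\omega^*=(1+U/q)\sigma=\omega+v\sigma/q,\qquad v=U-u .
\]
Then $\omega^*\notin\Omega$. Outside an event of probability at most $2\gamma$, which depends only on $\omega$, we have $\sigma\in\Gamma$ and $U\le v\le2U$. All quantities below are bounded, so this event can be ignored. By Lemma \ref{geom}(c),
\begin{equation}\label{inv}
\|\bar G_{\omega^*}-\bar G_\omega\|\le2b\gamma .
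\end{equation}

We treat both ends of the spectrum at once. With the upper sign let $z=b+\delta$, and with the lower sign let $z=a-\delta$. Put
\[
\Delta_\omega=\pm(z-\A_\omega^*\A_\omega)\ge\delta,\qquad
Y_\omega=\A_\omega\Delta_\omega^{-1}\A_\omega^*,\qquad
r_\omega=\Delta_\omega^{-1}\A_\omega^*e_0\in\ell^2(S_\omega).
\]

\medskip\noindent{\it Step 3: the vector $r_{\omega^*}$ is nearly supported in $S_\omega$.} We claim that
\begin{equation}\label{claim}
\E\|1_{\Lambda\setminus S_\omega}r_{\omega^*}\|^2\approx0 .
\end{equation}
Let $\Sigma_\omega=\Lambda\cap(\Sigma-\omega)$. By Lemma \ref{geom}(a), \eqref{unfold} and $E(\vartheta)\le b$,
\begin{equation}\label{trim}
\E\|1_{\Lambda\setminus\Sigma_{\omega^*}}r_{\omega^*}\|^2\le b^2\delta^{-2}|\Omega\setminus\Sigma|+O(\gamma)=O(\gamma).
\end{equation}

Fix $\omega$. Put $\mathcal U=S_\omega\cup S_{\omega+4V\sigma/q}$ and $S'_s=\mathcal U\cap S_{\omega+s\sigma/q}$ for $0\le s\le4V$. Define $\A'_s$, $G'_s$ and $r'_s$ as before, with the index set $S'_s$. By Lemma \ref{geom}(b) we have $\Sigma_{\omega^*}\subset S'_v\subset S_{\omega^*}$. The vector $r'_v$ is the projection of $r_{\omega^*}$ onto $\ell^2(S'_v)$ in the inner product defined by $\Delta_{\omega^*}$. Hence \eqref{trim} gives $\E\|r'_v-r_{\omega^*}\|^2=O(\gamma)$.

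We show that for every $\zeta>0$ the family $\{r'_s\}_s$ has a $\zeta$-net of cardinality $D=D(\zeta,\eps,\delta)$, which does not depend on $V$ or $\gamma$. For fixed $h\in H$ the sequence $(\langle h,e_j\rangle)_{j\in\mathcal U}$ has squared norm at most $2b\|h\|^2$. Since $\Omega$ is convex, each $j$ belongs to $S'_s$ for an interval of values of $s$. The mass that has entered $S'_s$ and the mass that has left it are thus bounded monotone functions of $s$. It follows that $\{\A_s'^*h\}_s$, and with it $\{G'_sh\}_s$, has a $\zeta$-net of size $O(1+\|h\|^2/\zeta^2)$.

By induction on $l$, the families $\{\A_s'^*(G'_s)^le_0\}_s$ have nets whose size is bounded in terms of $l$, $\zeta$ and $b$. Approximating $1/(z-x)$ uniformly on $[a,b]$ by a polynomial gives the assertion for $r'_s$.

By Lemma \ref{geom}(b), a fixed $j\notin S_\omega$ lies in $\Sigma_{\omega^*}$ with conditional probability at most $\gamma$. Replacing $r'_v$ by the nearest point of the net, we obtain
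\[
\E\|1_{\Sigma_{\omega^*}\setminus S_\omega}r'_v\|^2\le2\zeta^2+O(D\gamma).
\]
Choosing first $\zeta$ and then $\gamma$ small, and using \eqref{trim}, proves \eqref{claim}.

\medskip\noindent{\it Step 4: the test vector.} Let $1_0$ be the unit sequence at $0\in\Lambda$. It belongs to $\ell^2(S_\omega)$ and is orthogonal to $r_{\omega^*}$. Put $c=1_0\pm1_{S_\omega}r_{\omega^*}\in\ell^2(S_\omega)$. By \eqref{claim} and \eqref{frame} we have, in mean square,
\[
\A_\omega c\approx(I\pm Y_{\omega^*})e_0,\qquad
\langle\Delta_\omega c,c\rangle\approx\pm(z-m)-\langle Y_{\omega^*}e_0,e_0\rangle .
\]
Since $\Delta_\omega$ is positive definite, every $h\in H$ satisfies
\[
\langle\Delta_\omega c,c\rangle\ge2\operatorname{Re}\langle\A_\omega c,h\rangle-\langle Y_\omega h,h\rangle .
\]
We take $h=Z_\omega e_0$, where
\[
Z=b^{-1}\big(\sqrt{\bar G^2+b\bar G}\pm\bar G\big),\qquad\text{so that}\qquad \bar G\pm2Z\bar G-bZ^2=0 .
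\]
By \eqref{inv} we have $Z_\omega\approx Z_{\omega^*}$ in operator norm. The fields $Y$ and $Z$ are $O(1)$ both in operator norm and in $\|\cdot\|_2$.

Now take expectations, using Lemma \ref{geom}(a), \eqref{unfold} and \eqref{erg}. With an error of at most $\delta/2$ this gives
\[
\pm(z-m)-\tau(Y\bar G)\ge2\tau(Z\bar G)\pm2\tau(YZ\bar G)-\tau(ZYZG).
\]
As $\tau(ZYZG)\le b\,\tau(YZ^2)$, all terms containing $Y$ cancel by the choice of $Z$. Hence $\pm(z-m)+\delta/2\ge2\tau(Z\bar G)$. Adding the inequalities for the two signs yields
\[
b-a+3\delta\ge\frac4b\,\tau\big(\bar G\sqrt{\bar G^2+b\bar G}\big)\ge4b^{-1/2}\tau(\bar G^{3/2}).
\]

Finally, the diagonal entry of $\bar G_\omega$ at an atom $y$ of $\mu$ is $\mu(\{y\})\sum_j\vartheta_{A_{i+1}}(\omega+j)$. The sum has mean $L^q$ over $\R^q/\Lambda$. Apply Jensen's inequality to these entries for the at most $(\rho+\delta)L^q$ atoms of Step 1. This gives $\tau(\bar G^{3/2})\ge(a-\delta)^{3/2}(\rho+\delta)^{-1/2}$, and \eqref{goal} follows. \qed

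\subsection{A determinant inequality}

\begin{proposition}\label{det}
For $B\ge1$ and $\delta>0$ there is a $q_0$ with the following property. Let $q\ge q_0$, let $\alpha:\X\to[1/B,1]$ be continuous, and let $d$ be sufficiently large. Then every measure $\mu$ with masses $\mu_j$ at points $x_1,\dots,x_n$, where $n\le Bk$ and $J(\mu)\le BI$, satisfies
\[
\log\det(I+J(\mu))\le\sum_j\log\big(1+\alpha(x_j)k\mu_j\big)+k\int c(\alpha)\,d\xi_0+\delta k .
\]
\end{proposition}

\begin{proof}
{\it Step 1: a local inequality.} Let $y_1,\dots,y_n$ lie in a cube of side $L$ in $\R^q$. Let $w_j>0$ and $W=\sum w_j$. Put $e_\omega=(\sqrt{w_j}e^{2\pi i\omega\cdot y_j})_j\in\mathbb C^n$, and for $g\ge0$ define
\[
E(g)=\int g(\omega)e_\omega e_\omega^*d\omega,\quad F(g)=\log\det(I+E(g)),\quad \ell_g(\omega)=e_\omega^*(I+E(g))^{-1}e_\omega .
\]
Then $0\le\ell_g\le W$ and $\tr E(g)=W\int g$. Translating $g$ conjugates $E(g)$ by a diagonal unitary matrix, so $\ell_g(\omega+t)=\ell_{g(\cdot+t)}(\omega)$.

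Assume $E(1_\Omega)\le2BI$, and let $\alpha\in[1/B,1]$ be constant. We claim that for every $\delta'>0$, all $q\ge q_0(B,\delta')$ and all $L\ge L_0(q,B,\delta')$,
\begin{equation}\label{local}
F(1_\Omega)\le\sum_j\log(1+\alpha w_j)+c(\alpha)L^q+\delta'(W+L^q).
\end{equation}

Fix a large integer $m$ and apply Lemma \ref{geom} with $A=\log m$ and a small $\gamma$. For $0\le i\le m$ put $\varrho_i=(i/m)^{1/q}$. The shells $X_i=\varrho_{i+1}\Omega\setminus\varrho_i\Omega$ have volume $1/m$. We interpolate between $h_0=\alpha\vartheta$ and $h_m=1_\Omega$ by
\[
h_i=1_{\varrho_i\Omega}+\alpha(1-i/m)\vartheta,\qquad g_i=h_i-\alpha\vartheta/m=h_{i+1}-1_{X_i}.
\]
The main point is that for $1\le i<m$ and $g=g_i$,
\begin{equation}\label{star}
m\int_{X_i}\ell_g\le\int\vartheta\,\ell_g+10B\gamma W .
\end{equation}

To prove this, let $g^-$ arise from $g$ by replacing $\Omega$ with $\Sigma$, both in $\varrho_i\Omega$ and in each of the translates that make up $\vartheta$. Then $g^-\le g$ and $\int(g-g^-)\le2\gamma$. Let $\omega=(1+u/q)\sigma\in X_i$ with $\sigma\in\Gamma$, and put $v=U-u$. Since $-A\le u\le0$, and $\varrho_i\ge1/2$ for large $q$, both $v$ and $v/\varrho_i$ lie in $[U,4U]$. By Lemma \ref{geom}(b),
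\[
\E\,g^-(\cdot+v\sigma/q)\le g+\gamma\tilde g ,
\]
where $\tilde g$ is the sum of a translate of $1_{\varrho_i\Omega}$ and a translate of $\vartheta$. Thus $E(\tilde g)\le4BI$. The matrix inverse is convex and decreasing, so
\[
\E\,\ell_{g^-}\big((1+U/q)\sigma\big)\ge e_\omega^*\big((1+4B\gamma)I+E(g)\big)^{-1}e_\omega\ge\ell_g(\omega)-4B\gamma W .
\]
Averaging over $\omega\in X_i$ and using Lemma \ref{geom}(a) gives
\[
m\int_{X_i}\ell_g\le\int\vartheta\,\ell_{g^-}+(4B+2)\gamma W .
\]
Moreover,
\[
\int\vartheta(\ell_{g^-}-\ell_g)\le\|E(\vartheta)\|\tr E(g-g^-)\le4B\gamma W .
\]
This proves \eqref{star}.

Next apply Lemma \ref{rank} with $\mathcal H=PW(X_i)$ and $\beta=\gamma$. Take for $D$ the cube enlarged by a margin that depends only on $q$, $m$ and $\gamma$. For large $L$ we get
\[
F(h_{i+1})-F(g_i)\le\alpha\int_{X_i}\ell_{g_i}+\frac{(1+2\gamma)c(\alpha)L^q+\gamma W}{m}.
\]
The concavity of $F$ and the inequality $g_i\ge(1-\frac1{m-i})h_i$ give
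\[
F(h_i)-F(g_i)\ge\frac\alpha m\int\vartheta\,\ell_{h_i}\ge\frac\alpha m\Big(\int\vartheta\,\ell_{g_i}-\frac W{m-i}\Big).
\]
Subtract these inequalities and sum over $i$, using \eqref{star} for $i\ge1$ and $\ell_{g_0}\le W$ for $i=0$. The result is
\[
F(1_\Omega)-F(\alpha\vartheta)\le(1+2\gamma)c(\alpha)L^q+\Big(11B\gamma+\frac{2+\log m}m\Big)W .
\]
By Hadamard's inequality $F(\alpha\vartheta)\le\sum\log(1+\alpha w_j)$, and \eqref{local} follows.

\medskip\noindent{\it Step 2: localization.} Fix $q\ge q_0$ and put $w_j=k\mu_j$. The model contains the constants, so $\sum w_j\le Bk$. The Gram matrix $G=(\sqrt{w_iw_j}K(x_i,x_j)/k)$ satisfies $G\le BI$ and $\det(I+G)=\det(I+J(\mu))$. By Fischer's inequality, $\log\det(I+G)$ is at most the sum of the same expressions over the diagonal blocks of any partition of the points.

Consider a block of points whose $R$-neighbourhood $D$ has $\xi_0(D)\le\gamma'$. Apply Lemma \ref{rank} to the kernel $K/k$ and the measure $k\xi_0$, with $\beta=1/2$ and a small constant in place of $\alpha$. By (K1) and (K2), the block contributes at most $\delta'k$ if $R$ is large and $\gamma'$ is small.

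Take $L\ge\max(R,L_0)$ and use the cells of (K3) with $\gamma=\gamma'/2$. Call a cell bad if it contains more than $CL^q$ points, or more than $CL^q$ total weight. For large $C$ the $R$-neighbourhood of the bad cells has measure at most $\gamma'/2$. The points in bad cells and the uncovered points therefore form one block of the kind just treated.

In each remaining cell the number of points and their weights are bounded. By (K1) its block differs from $E(1_\Omega)$ by $o(1)$, uniformly over the cells, and $\alpha$ is constant on it up to $o(1)$. Summing \eqref{local} over these cells and taking $\delta'$ small proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}

{\it Asymptotic optimality of $\xi_0$.} Let $g>0$ be continuous. Jensen's inequality in an eigenbasis of $J(g\xi_0)$, together with (K1), gives
\[
\log\det J(g\xi_0)\ge\int K(x,x)\log g(x)\,\xi_0(dx)=k\int\log g\,d\xi_0+o(k).
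\]
Take $g=\chi/\lambda$, where $\chi$ is continuous with values in $[1/C_q,1]$ and equals $1/C_q$ near the boundary. By (K1) and (K2),
\[
\lambda(x)\int g(x')K(x,x')^2\xi_0(dx')\le k+o(k)
\]
uniformly in $x$. Hence every design $\xi$ satisfies
\[
\log\det\big(J(g\xi_0)M(\xi)\big)\le\tr J(g\xi_0)M(\xi)-k\le o(k).
\]
Let $\chi\to1$ in the interior, and use the first inequality also with $g=\lambda$. It follows that both $k^{-1}\log\det M(\xi^*)$ and $k^{-1}\log\det M(\xi_0)$ converge to $\int\log\lambda\,d\xi_0$.

\medskip\noindent{\it The upper bound.} Let $\eta$ be $b$-stable with at most $n=\lceil\rho k\rceil$ support points. Fix $\beta>0$ and $0<s<\lambda_0/\beta$. Apply Proposition \ref{det} to $\mu=\lambda\eta/s$ and $\alpha=\beta s/\lambda$. The constant $B$ can be chosen independently of $q$. Since $\det M(\eta)\le s^k\det(I+J(\mu))$, the concavity of the logarithm gives
\[
\frac1k\log\det M(\eta)\le\frac nk\log\Big(1+\frac{\beta k}n\Big)-1-\log\beta+\int\log\lambda\,d\xi_0+\frac{\beta s}{\lambda_0}+\delta .
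\]
Let $d\to\infty$, then $q\to\infty$, and then $\delta,s\to0$. The upper bound follows from
\begin{equation}\label{inf}
\inf_{\beta>0}\big\{\rho\log(1+\beta/\rho)-1-\log\beta\big\}=\log\psi(\rho).
\end{equation}

\medskip\noindent{\it The lower bound.} Put $\delta=9/b$ and $v(x)=\sqrt{\lambda(x)/k}\,M(\xi_0)^{-1/2}f(x)$, so that $\int vv^\top d\xi_0=I/k$. We select $n$ points one at a time, combining the averaging behind \eqref{wynn} with the upper barrier of Batson, Spielman and Srivastava (2012).

For $A<uI$ let $\Phi^u(A)=\tr(uI-A)^{-1}$ and $u'=u+1/(\delta k)$. Their Lemma 3.3 states that $A+wvv^\top<u'I$ and $\Phi^{u'}(A+wvv^\top)\le\Phi^u(A)$ whenever
\[
\frac1w\ge U_A(v):=\frac{v^\top(u'I-A)^{-2}v}{\Phi^u(A)-\Phi^{u'}(A)}+v^\top(u'I-A)^{-1}v .
\]
Start with $A=0$ and $u=1/\delta$. Then $\Phi^u(A)\le\delta k$ at every step, which implies $\int U_A(v)\,d\xi_0\le2\delta$.

Put $c=1/(1+2\delta)$ and $P_j(A)=\E\det(A+c\sum_{i\le j}v_iv_i^\top)$, where the $v_i$ are drawn independently under $\xi_0$. There is a nonnegative quadratic form $Q$ with $P_{j-1}(A+wvv^\top)=P_{j-1}(A)+wQ(v)$. Consequently $P_j(A)=P_{j-1}(A)+c\int Q\,d\xi_0$. Some point satisfies $Q/(1+U_A)\ge c\int Q\,d\xi_0$. Adding it with weight $w=1/(1+U_A)$ respects the barrier and gives $P_{j-1}(A+wvv^\top)\ge P_j(A)$.

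After $n$ steps the total weight $W$ is at most $n$, and
\[
A\le\frac{2n}{\delta k}I,\qquad \det A\ge P_n(0)=\frac{c^k\,n!}{(n-k)!\,k^k}.
\]
The normalized design $\eta$ has $M(\xi_0)^{-1/2}M(\eta)M(\xi_0)^{-1/2}=kA/W$. Therefore
\[
\eff(\eta)\ge(1-o(1))\,c\,\psi(\rho)\,n/W .
\]
Since $\eff(\eta)\le1$, $\psi\ge1/e$ and $c\ge2/3$, we have $n/W\le4.5$ for large $d$. Thus $kA/W\le(9/\delta)I$, and $\eta$ is $b$-stable. As $W\le n$, the lower bound follows. \qed

\subsection{Proof of Theorem \ref{thmC}}

The lower bound is \eqref{wynn}. The uniform distribution on the torus is $D$-optimal, with information matrix $I$. By the Cauchy--Binet formula $\det M(\eta)$ is subharmonic in every coordinate of every support point. We may therefore assume that $\eta$ has masses $\eta_j$ at points $z_1,\dots,z_n$ of the torus.

For $a\in\mathbb Z^q$ let $e_a=(\sqrt{\eta_j}z_j^a)_j$, a unit vector in $\mathbb C^n$. For $s>0$ and finite $S\subset\mathbb Z^q$ put
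\[
F(S)=\log\det\Big(I+s^{-1}\sum_{a\in S}e_ae_a^*\Big).
\]
This set function is translation invariant, increasing and submodular, and its increments are at most $\log(1+1/s)$. If $S_d$ is the set of exponents of the model, then $\log\det M(\eta)\le k\log s+F(S_d)$.

Let $h=\lceil dq^{-7/4}\rceil$ and $\gamma=hq/d$, and let $m$ be the largest even integer not exceeding $\gamma^{-5/4}$. Then $m\le q$, $\gamma\sqrt m\to0$ and $\gamma m\to\infty$. Let $t_1,\dots,t_m$ be independent and uniform on $\{0,h\}$, and put
\[
S(t)=\Big\{a\in\mathbb N_0^q:\ a_i\ge t_i\text{ for }i\le m,\ \ \sum a_i\le d+mh/2\Big\}.
\]
This is a translate of $S_{d'}$ with $d'=d+mh/2-\sum t_i$. Uniformly in $t$,
\[
\log(|S_{d'}|/k)=(1+o(1))q(d'-d)/d .
\]
By Hoeffding's inequality $|S(t)|/k\to1$ in $L^1$, so $\E F(S(t))=F(S_d)+o(k)$.

Let $p_a=\Prob(a\in S(t))$, and let $t'$ be an independent copy of $t$. The set $S(t)\cap S(t')$ has the same form, with $\max(t_i,t_i')$ in place of $t_i$. Since $\gamma m\to\infty$, it follows that
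\[
\sum p_a=k+o(k),\qquad \sum p_a^2=\E|S(t)\cap S(t')|=o(k).
\]

We now replace $t_1,\dots,t_m$, one after the other, by independent copies for each exponent $a$. Given all other variables, the coin $t_i$ chooses between two sets $S$ and $S\cup X$. After the replacement the set is $S\cup X'$, where $X'$ is a uniformly random subset of $X$. By submodularity,
\[
2\,\E F(S\cup X')=\E\big[F(S\cup X')+F(S\cup(X\setminus X'))\big]\ge F(S)+F(S\cup X).
\]
Hence $\E F(S(t))\le\E F(S')$, where $S'$ contains each $a$ independently with probability $p_a$.

The determinant is affine in each rank-one summand. For $0<\alpha\le1$ this gives
\[
\E\big[\alpha^{|S'|}e^{F(S')}\big]=\prod_a(1-p_a+\alpha p_a)\cdot\det\Big(I+s^{-1}\sum_ap_a'e_ae_a^*\Big),
\]
where $p_a'=\alpha p_a/(1-p_a+\alpha p_a)\le\alpha p_a+p_a^2$. By Jensen's inequality and the inequality of arithmetic and geometric means,
\[
F(S_d)\le c(\alpha)k+n\log\Big(1+\frac{\alpha k}{sn}\Big)+o(k),
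\]
uniformly in $\eta$. Put $\alpha=\beta s$, let $s\to0$ and use \eqref{inf}. \qed

\end{document}
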